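# Selection of a Convention in a Contract Game with Adaptive Learning at Any Sampling Fraction Below One

Claude

*Autonomous unpublished manuscript*

**Contract Game $G(K)$**

| | Player B names $j$ | Player B names $k\ne j$ |
|---|---|---|
| **Player A names $j$** | $a_j,\ b_j$ | $0,\ 0$ |
| **Player A names $k$** | $0,\ 0$ | $a_k,\ b_k$ |

Two players each name a contract from a finite set $K$ and are paid only if they agree. Each samples $s$ of the opponent's last $m$ actions and best responds, apart from rare errors. Young [8] showed that if $s\le m/2$, samples are large and the contracts fill out a convex bargaining set, then the long-run convention is close to the Kalai–Smorodinsky solution.

Holdahl [2] proved that $s<m$ is enough for convergence in 2x2 coordination games. Holdahl and van den Nouweland [3] found that in those games the degree of sampling does not affect the long-run convention either. This raises the question of whether the bound $s\le m/2$ matters for Young's prediction.

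I show that a bound is needed, and I determine what is selected without it. The setting is a convex bargaining set with a strictly decreasing frontier, a common sample size and uniform errors. The error rate vanishes first. Then samples grow and contracts become dense along the frontier, with $s/m\to\theta\in(0,1)$.

- For every such $\theta$, adaptive learning selects an explicit bargaining solution $\sigma_\theta$ (Theorem 2, the main result).
- This is the Kalai–Smorodinsky solution for all such bargaining sets if and only if $\theta\le 2/3$ (Theorem 3).
- If the frontier has a sufficiently sharp corner at the Nash solution, then $\sigma_\theta$ moves continuously from the Kalai–Smorodinsky solution to the Nash solution as $\theta$ rises to 1. For these sets, $s=m-1$ selects the Nash solution (Theorem 3). For other sets I leave $\theta=1$ open.

Earlier departures from the Kalai–Smorodinsky solution in this game came from changing the errors, to intentional errors [6] or logit errors [4]. Here the errors are Young's, and only $s/m$ changes.

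Lemma 1 leads to Theorem 1, which gives convergence for all $s<m$. Lemmas 2–5 lead to Theorem 2, and Lemma 4 is the central step.

### Defining the process

Let $\varphi:[0,1]\to[0,1]$ be continuous, concave and strictly decreasing, with $\varphi(0)=1$ and $\varphi(1)=0$. The *bargaining set* is
$$S=\{(x,y):0\le x\le1,\ 0\le y\le\varphi(x)\},$$
and its *frontier* $F$ is the graph of $\varphi$. Setting both maximal payoffs to 1 is harmless, since rescaling a player's payoffs does not change best responses. Call a point *positive* if both coordinates are positive. Let $K$ be a finite set of at least two positive points $k=(a_k,b_k)$ of $S$.

Adaptive learning $P^{m,s,\epsilon}$ [7] has as its state the last $m$ action pairs. Throughout, $1\le s<m$. Each period, each player independently draws $s$ of the opponent's last $m$ actions without replacement.

- With probability $1-\epsilon$ the player best responds to the sample. Every sample and every best response has positive probability.
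- With probability $\epsilon$ the player names a contract uniformly at random.

Thus A's best responses maximize $a_kn_k$, where $n_k$ counts the records of $k$ in A's sample, and similarly for B. *Convention $j$* is the state in which both players named $j$ in all $m$ periods. Conventions are absorbing when $\epsilon=0$.

### Defining the solution

Let $z=(a,b)$ and $k=(a_k,b_k)$ be points of $S$, at least one of them positive. Put
$$\alpha(z,k)=\frac{a}{a+a_k},\qquad \beta(z,k)=\frac{b}{b+b_k}.$$
In a sample containing only $z$ and $k$, these are the shares of $k$ that make A and B willing to name $k$. For $\mu\ge1$, with $x^+=\max(x,0)$, define
$$f^A_\mu(z,k)=\alpha+(\alpha+\beta-\mu)^+,\qquad f^B_\mu(z,k)=\beta+(\alpha+\beta-\mu)^+,\qquad f_\mu=\min(f^A_\mu,f^B_\mu).$$
For positive $z$, define
$$R^A_\mu(z)=\min_{k\in S}f^A_\mu(z,k),\qquad R^B_\mu(z)=\min_{k\in S}f^B_\mu(z,k),\qquad R_\mu=\min(R^A_\mu,R^B_\mu).$$
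These functions are continuous in $(z,\mu)$. The minima are attained on $F$, because raising a coordinate of $k$ cannot raise $\alpha$ or $\beta$.

For $0<\theta<1$, let $\sigma_\theta$ be the positive point of $F$ at which
$$R^A_{1/\theta}(\sigma_\theta)=R^B_{1/\theta}(\sigma_\theta).$$
Lemma 5 shows that there is exactly one such point.

### Proving convergence

The next lemma is Holdahl's Lemma 1 [2], carried over to contract games. The device of reusing the previous period's sample, in the proof of Theorem 1, also comes from [2].

**Lemma 1.** Suppose that in some period each player has an available sample to which $k$ is a best response. Then $P^{m,s,0}$ reaches convention $k$ with positive probability.

**Proof of Lemma 1.** Let both players name $k$. In the next period each can use the same sample, with its oldest record replaced by the new record $k$. The count of $k$ does not fall and no other count rises, so $k$ remains a best response. After $m$ such periods the state is convention $k$. $\square$

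**Theorem 1.** If $s<m$, then from every state the process $P^{m,s,0}$ on $G(K)$ reaches a convention with probability one.

**Proof of Theorem 1.** The state space is finite and conventions are absorbing. It therefore suffices to reach one with positive probability.

Consider a path on which both players always best respond to the latest $s$ records. Let $M_t$ be A's set of best responses in period $t$, let $W_t=\max_ka_kn_k>0$ be their score, and let $y_t$ be B's action.

*Case 1: $y_t\in M_{t+1}$ for some $t$.* Since $m\ge s+1$, B can reuse the sample of period $t$ in period $t+1$. Then $y_t$ is a best response for both players, and Lemma 1 applies.

*Case 2: $y_t\notin M_{t+1}$ for all $t$.* Between periods $t$ and $t+1$, only the count of $y_t$ can rise in A's sample. So every action in $M_{t+1}$ scored at least $W_{t+1}$ in period $t$. Hence $W_t$ is nonincreasing, and it is eventually constant because it takes finitely many values.

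From then on $M_{t+1}\subseteq M_t$, so $M_t$ is eventually a fixed nonempty set. B never again names an action in this set, so after $s$ more periods these actions score zero. This contradicts $W_t>0$, and Case 2 cannot occur. ■

### Counting mistakes

An action is a *mistake* if it is not a best response to any available sample. Let $c(j,k)$ be the least number of mistakes on a path from convention $j$ to convention $k$, and let
$$r(j)=\min_{k\ne j}c(j,k).$$
A *$j$-tree* gives each contract other than $j$ one outgoing edge, in such a way that following the edges always leads to $j$. Its cost is the sum of $c$ over its edges. The *stochastic potential* of $j$ is the least cost of a $j$-tree.

A state is *stochastically stable* if its stationary probability under $P^{m,s,\epsilon}$ has a positive limit as $\epsilon\to0$. By Theorem 1, the recurrent classes of $P^{m,s,0}$ are the conventions. Young's theorem on regular perturbations [7, Appendix] then says that **the stochastically stable states are exactly the conventions of least stochastic potential**. This is the only outside result I use.

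The next lemma involves only two contracts, and its count of mistakes should be credited to the 2x2 analysis in [3].

**Lemma 2.** For distinct $j,k\in K$, $\ c(j,k)\le s\,f_{m/s}(j,k)+3$.

**Proof of Lemma 2.** Put
$$n_A=\lceil s\,\alpha(j,k)\rceil,\qquad n_B=\lceil s\,\beta(j,k)\rceil,\qquad d=(n_A+n_B-m)^+.$$
Then $n_A,n_B\le s$ and $d\le n_B$.

Start at convention $j$. Let B name $k$ in periods $1,\dots,n_A+d$, at a cost of at most $n_A+d$ mistakes. All other actions will be best responses, so only $j$ and $k$ occur.

In each period $t$ with $n_A+1\le t\le n_A+n_B+1$, the memory contains
$$\min(t-1,n_A+d)-\max(t-m,1)+1\ \ge\ n_A$$
of these records. So A can name $k$ as a best response in all these periods. In the last of them, B can sample $n_B$ records of $k$, and $k$ is a best response for both players. Lemma 1 completes the transition without further mistakes.

Thus $c(j,k)\le n_A+d\le sf^A_{m/s}(j,k)+3$. Exchanging the players gives the same bound with $f^B$. $\square$

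### Using the convexity of the bargaining set

**Lemma 3.** Let $z=(a,b)\in F$ be positive, let $k\in S$ and let $\mu\ge1$. Write $\alpha=\alpha(z,k)$ and $\beta=\beta(z,k)$.

(i) $R^A_\mu(z)\le\min(a,\tfrac12)$.

(ii) If $\mu<\alpha+\beta$, then $\displaystyle R^A_\mu(z)-\alpha\le\big(R^A_1(z)-\alpha\big)\,\frac{\alpha+\beta-\mu}{\alpha+\beta-1}$.

(iii) $R^A_1(z)\le\frac75\alpha$. If $\beta\le1-\frac25\alpha$, then $R^A_1(z)\le\frac{21}{16}\alpha$.

The same statements hold with the players exchanged.

**Proof of Lemma 3.** (i) First, $f^A_\mu(z,z)=\frac12$. If $a<\frac12$, the point $\big(1-a,\frac{ab}{1-a}\big)$ lies on the segment from $z$ to $(1,0)$, and hence in $S$. Its thresholds are $a$ and $1-a$, so it gives $f^A_\mu=a$.

(ii) The function $f^A_\mu(z,k)$ is jointly convex in $(k,\mu)$, and $S$ is convex. Hence $R^A_\mu(z)$ is convex in $\mu$. At $\mu=\alpha+\beta$ it is at most $\alpha$. Interpolating between $1$ and $\alpha+\beta$ gives the claim.

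(iii) If $\alpha\ge\frac25$, both bounds follow from (i). Otherwise let
$$\nu=\frac1{5(1-2\alpha)}\in(0,1),\qquad k'=(1-\nu)k+\nu z\in S.$$
The thresholds $\alpha',\beta'$ of $k'$ satisfy
$$\frac1{\alpha'}=\frac{1-\nu}\alpha+2\nu,\qquad \frac1{\beta'}=\frac{1-\nu}\beta+2\nu.$$
So $\alpha'=\frac54\alpha$, and $\beta'$ increases with $\beta$. Writing $y=1-\beta$,
$$1-\beta'=\frac{1+y(3-10\alpha)}{6-10\alpha-2y},\qquad f^A_1(z,k')=\max\Big(\tfrac54\alpha,\ \tfrac52\alpha-(1-\beta')\Big).$$

Since $y\ge0$ and $\alpha(6-10\alpha)\le\frac9{10}$,
$$1-\beta'\ge\frac1{6-10\alpha}\ge\tfrac{10}9\alpha.$$
This gives $f^A_1(z,k')\le\frac{25}{18}\alpha\le\frac75\alpha$.

If $y\ge\frac25\alpha$, then
$$1-\beta'\ge\frac{5+6\alpha-20\alpha^2}{30-54\alpha}\ge\tfrac{19}{16}\alpha.$$
The last inequality is equivalent to $353\alpha^2-237\alpha+40\ge0$, which holds because the discriminant is $-311$. This gives $f^A_1(z,k')\le\frac{21}{16}\alpha$. $\square$

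### Proving that no indirect escape is cheaper

When $s$ is close to $m$, the records that move one player can be forgotten before the other player follows. This is the source of the term $(\alpha+\beta-\mu)^+$.

A lower bound must also rule out an indirect route. The first player's new actions push the old contract out of the second player's samples, so a few more mistakes may move the second player to a third contract. I show that, with fewer mistakes than the bound below, any such exchange dies out. For a related result on direct escapes in population models, which have no sliding memory, see [5].

**Lemma 4.** Write $j\in K$ as $j=\rho z$ with $z\in F$ and $0<\rho\le1$, and put $\mu=\frac{m+1}{\rho s}$. Then
$$r(j)\ge\rho s\,R_\mu(z).$$

**Proof of Lemma 4.** Write $z=(a,b)$. Take any path from convention $j$ to another convention. Extend it backward with both players naming $j$, and forward with both players staying in the new convention.

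#### Passing to continuous time

Let period $n$ occupy the interval $\big[\frac n{\rho s},\frac{n+1}{\rho s}\big)$, and measure every set of periods by its total length. Call an action other than $j$ a *departure*, and call a departure *voluntary* if it is not a mistake. Both players eventually depart voluntarily forever.

Let $X(t)$ and $Y(t)$ be the lengths of A's and B's departures within the window $[t-\mu,t)$. Let $X_l(t)$ and $Y_l(t)$ count only the departures to $l$. The window contains all $m$ periods remembered at time $t$.

Suppose A departs voluntarily to $l$ when B's last $m$ actions include $N$ departures, $N_l$ of them to $l$. A's sample has at most $N_l$ records of $l$ and at least $s-N$ records of $j$. Hence
$$a_lN_l\ge\rho a(s-N)\ge a(\rho s-N).$$
Dividing by $\rho s$, a voluntary departure by A to $l$ at time $t$ requires
$$(1)\qquad a_lY_l(t)\ge a\big(1-Y(t)\big),\quad\text{and therefore}\quad Y(t)\ge\alpha(z,l).$$
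In the same way, a voluntary departure by B to $l$ requires
$$(2)\qquad b_lX_l(t)\ge b\big(1-X(t)\big),\quad\text{and therefore}\quad X(t)\ge\beta(z,l).$$

Let $C$ be the total length of both players' mistakes, so that there are $\rho sC$ mistakes. Suppose, for a contradiction, that $C<R_\mu(z)$. By Lemma 3(i), $C<\min(a,b,\frac12)$.

#### Following the first voluntary departure

Let $t_0$ be the first time at which a player departs voluntarily. By symmetry, assume that A does so, to the contract $k$. Write $\alpha=\alpha(z,k)$ and $\beta=\beta(z,k)$.

All of B's departures before $t_0$ are mistakes, and by (1) they have length at least $\alpha$. Let $u$ be the length of B's mistakes from $t_0$ on, and let $v$ be the length of all of A's mistakes. Define
$$e=C-\alpha,\qquad g=\alpha+\beta-\mu,\qquad h=\alpha+1-\mu.$$
Since $\alpha+e<R_\mu(z)\le\alpha+g^+$,
$$(3)\qquad 0\le u+v\le e<g<h\le\alpha<\tfrac12,\qquad \beta=1-h+g.$$

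I will use the following observation twice.

$(\ast)$ *Let $l\ne j,k$. If $Y(t)<\frac12$ and B has not departed voluntarily to $l$ before $t$, then A does not depart voluntarily to $l$ at $t$.*

Otherwise (1) and $a_l\le1$ would show that B's mistakes to $l$ have length greater than $a/2$. By (1) at $t_0$, so do B's mistakes to $k$. This contradicts $C<a$.

#### Following B's first voluntary departure

Let $t_1\ge t_0$ be the time of B's first voluntary departure. For $t_0\le t<t_1$ we have $Y(t)\le C<\frac12$, so by $(\ast)$ A departs voluntarily only to $k$. Such a departure requires
$$\alpha\le Y(t)\le(t_0+\mu-t)^++u.$$
Since $u<\alpha$, every voluntary departure by A before $t_1$ occurs at a time
$$(4)\qquad t\le t_0+\mu-\alpha+u.$$

Consequently
$$X(t_1)\le v+\mu-\alpha+u\le1-h+e<\beta.$$
By (2), B's departure at $t_1$ is to some $l\ne k$. Up to then A has named $l$ only by mistake, so $X_l(t_1)\le e$. Now (2) gives $e\ge b(h-e)$, that is,
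$$(5)\qquad e\ge wh,\qquad\text{where } w=\frac b{1+b}.$$

#### Restricting the parameters

I next show that (5) forces
$$(6)\qquad e>0,\qquad h>\tfrac52e,\qquad g>\tfrac32e,\qquad \alpha<\tfrac8{21},\qquad \tfrac1b\le\tfrac{11}5.$$

The first inequality is immediate from (3) and (5). The last is equivalent to $w\ge\frac5{16}$, which is clear if $b\ge\frac12$.

Suppose $b<\frac12$. Concavity gives $a+b\ge1$, so $\alpha\ge\frac a{1+a}>\frac13>w$. The point $(0,1)$ has thresholds $1$ and $w$. It yields
$$R^B_\mu(z)\le w+\tfrac25(w+1-\mu)^+,$$
directly if $\mu\ge1+w$, and otherwise by Lemma 3(ii) and (iii) with the players exchanged. Together with (5), this gives
$$\alpha+w(\alpha+1-\mu)\le C<w+\tfrac25(w+1-\mu)^+.$$
Since $C\ge\alpha>w$, the term $w+1-\mu$ is positive. Rearranging,
$$\alpha(1+w)<\tfrac75w-\big(\tfrac25-w\big)(\mu-1)\le\tfrac75w.$$
With $\alpha>\frac13$, this gives $w>\frac5{16}$, as required.

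Now put $e_1=R^A_1(z)-\alpha$. By Lemma 3(iii), $e_1\le\frac25\alpha$. By Lemma 3(ii), $e_1>0$ and
$$(7)\qquad e<e_1\,\frac{g}{\alpha+\beta-1}\le e_1\,\frac h\alpha.$$
The second inequality holds because $1-\frac{\mu-1}{\alpha+\beta-1}\le1-\frac{\mu-1}{\alpha}$. It follows that $h>\frac52e$.

From (5) and (7), $e_1>\frac5{16}\alpha$, so $R^A_1(z)>\frac{21}{16}\alpha$. Lemma 3(i) then gives $\alpha<\frac8{21}$, and Lemma 3(iii) gives $\alpha+\beta-1>\frac35\alpha$. Returning to (7), $e<\frac23g$. This proves (6).

#### Proving that the departures die out

Put
$$t_2=t_0+\mu-\alpha+u+\tfrac e2.$$
Call a time $t$ *bad* if either of the following happens at $t$:

- A departs voluntarily, and either the departure is not to $k$ or $t\ge t_2$.
- B departs voluntarily, either to $k$ or to a contract $l$ with $b_l\le b$.

Bad times exist, since A eventually departs voluntarily forever. They form a locally finite union of intervals closed on the left, so there is a first bad time $T$. By the argument leading to (4), $T\ge t_1$. I show in three steps that $T$ is not bad.

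*First, B does not make $T$ bad.* Let $V$ be the length of all of A's departures before $T$. The voluntary ones lie in $[t_0,t_2)$, so
$$(8)\qquad V\le1-h+u+v+\tfrac e2\le1-h+\tfrac32e.$$
By (3) and (6), $V<\beta$ and $1-V>e\ge v$.

Suppose B departs voluntarily to $l$ at a time $t\le T$. Since $X(t)\le V<\beta$, (2) shows that $l\ne k$. Hence $X_l(t)\le v$, and
$$b_lv\ge b\big(1-X(t)\big)>bv.$$
So $b_l>b$, and this departure does not make $t$ bad. The same inequality, with $b_l\le1$ and (6), gives
$$(9)\qquad X(t)\ge\lambda,\qquad\text{where }\lambda=1-\tfrac{11}5v.$$

*Second, $Y(T)<\frac12$.* Suppose that $T\le t_0+\mu$. Since $X(t_1)\le v+t_1-t_0$, (9) gives $t_1-t_0\ge1-\frac{16}5v$. Split the window $[T-\mu,T)$ at $t_0$ and $t_1$. Using $\mu-1=\alpha-h$ and (6),
$$(10)\qquad Y(T)\le(t_0+\mu-T)+u+(T-t_1)\le\alpha-h+\tfrac{16}5e<\alpha+\tfrac7{10}e.$$

Suppose instead that $T>t_0+\mu$. Let B depart voluntarily at times $t<t'\le T$. By (9), each of the two windows contains departures by A of length at least $\lambda$, out of a total of $V$. The windows therefore overlap in length at least $2\lambda-V$. This quantity is positive, because $V<1$ and $v\le e<\frac15$. Hence
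$$t'-t\le\mu+V-2\lambda.$$
The right side thus bounds the length of B's voluntary departures before $T$. The window at $T$ begins after $t_0$, so (8) and (6) give
$$Y(T)\le u+\mu+V-2\lambda\le\alpha-2h+2u+\tfrac{27}5v+\tfrac e2\le\alpha-2h+\tfrac{59}{10}e<\alpha+\tfrac9{10}e.$$
In both cases $Y(T)<\alpha+e=C<\frac12$.

*Third, A does not make $T$ bad.* Suppose A departs voluntarily to $l$ at $T$.

If $l\ne k$, then (1) and $Y(T)<\frac12$ give $a_l>a$. Since $z\in F$, this implies $b_l<b$. No earlier time is bad, so B has not departed voluntarily to $l$ before $T$. This contradicts $(\ast)$.

So $l=k$. Before $T$, B has named $k$ only by mistake. Since $a/a_k=\alpha/(1-\alpha)$, (1) gives
$$(11)\qquad(t_0+\mu-T)^++u\ \ge\ Y_k(T)\ \ge\ \frac\alpha{1-\alpha}\big(1-Y(T)\big).$$
The right side exceeds $\frac\alpha2$, and $\frac\alpha2\ge\frac h2>e\ge u$. Hence $T<t_0+\mu$, and (10) applies. By (6), $\frac\alpha{1-\alpha}<\frac8{13}$, so (11) yields
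$$t_0+\mu-T+u>\alpha-\tfrac8{13}\cdot\tfrac7{10}\,e>\alpha-\tfrac e2.$$
That is, $T<t_2$.

Neither player makes $T$ bad, which is a contradiction. Therefore $C\ge R_\mu(z)$. $\square$

### Locating the contract that is hardest to leave

**Lemma 5.** Let $0<\theta<1$ and $\mu=1/\theta$. As A's payoff rises along the positive part of $F$, $R^A_\mu$ strictly increases and $R^B_\mu$ strictly decreases. The point $\sigma_\theta$ exists, is unique and is continuous in $\theta$. Moreover, $R_\mu(z)<R_\mu(\sigma_\theta)$ for every other positive $z\in S$.

**Proof of Lemma 5.** Take $z=(a,\varphi(a))$ and $z'=(a',\varphi(a'))$ with $0<a<a'<1$. Frontier points just to the right of $z'$ have $\alpha<\frac12$ and $\alpha+\beta<\mu$, so $R^A_\mu(z')<\frac12$. The minimum is therefore attained at a point $k'=(\xi a',\varphi(\xi a'))$ with $\xi>1$.

Let $k=(\xi a,\varphi(\xi a))$, so that $\alpha(z,k)=\alpha(z',k')$. Since $\varphi$ is concave and strictly decreasing,
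$$\frac{\varphi(a)-\varphi(\xi a)}{\varphi(a)}<\frac{\varphi(a')-\varphi(\xi a')}{\varphi(a')}.$$
Hence $\beta(z,k)<\beta(z',k')$. As $\xi a<1$, I can move $k$ slightly to the right along $F$ and make both thresholds strictly smaller than those of $(z',k')$. Thus $R^A_\mu(z)<R^A_\mu(z')$. The claim for $R^B_\mu$ is symmetric.

By the definitions and Lemma 3(i), at a positive point $(a,b)\in F$,
$$\frac a{1+a}\le R^A_\mu\le a,\qquad \frac b{1+b}\le R^B_\mu\le b.$$
So $R^A_\mu-R^B_\mu$ is negative near $(0,1)$ and positive near $(1,0)$. It is strictly increasing along $F$ and jointly continuous. It therefore has a unique zero, which is continuous in $\mu$ and is the unique maximizer of $R_\mu$ on the positive part of $F$.

Finally, let $z=\rho z'$ be positive, with $z'\in F$ and $\rho<1$. A minimizer $k$ of $f^A_\mu(z',\cdot)$ has $a_k>0$. Hence $\alpha(z,k)<\alpha(z',k)$ and $\beta(z,k)\le\beta(z',k)$, which gives $R^A_\mu(z)<R^A_\mu(z')$. The same holds for B, so $R_\mu(z)<R_\mu(z')$. $\square$

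### Proving selection

Call a sequence $(K_n,s_n,m_n)$ a *$\theta$-sequence* for $S$ if:

- each $K_n$ is a finite set of positive points of $S$, and every point of $F$ is the limit of a sequence $k_n\in K_n$;
- $s_n<m_n$, $\ s_n\to\infty$ and $s_n/m_n\to\theta$.

Inefficient contracts are allowed. No relation is required between the growth of $s_n$ and the fineness of $K_n$.

**Theorem 2.** Let $S$ be a bargaining set as defined above, let $0<\theta<1$, and let $(K_n,s_n,m_n)$ be a $\theta$-sequence. For each $n$, let $j_n$ be any stochastically stable convention of $P^{m_n,s_n,\epsilon}$ on $G(K_n)$. Then $j_n\to\sigma_\theta$.

**Proof of Theorem 2.** Write $\mu=1/\theta$ and $\sigma=\sigma_\theta$, and let $c_n$ and $r_n$ refer to the $n$th process. Suppose $k_n\to k$ and $l_n\to l\ne k$, with $k_n,l_n\in K_n$. If at least one of $k,l$ is positive, Lemma 2 gives
$$(12)\qquad\limsup\frac{c_n(k_n,l_n)}{s_n}\le f_\mu(k,l).$$
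If $k$ is a positive point of $F$, the factors $\rho$ that Lemma 4 assigns to $k_n$ tend to 1. Hence
$$(13)\qquad\liminf\frac{r_n(k_n)}{s_n}\ge R_\mu(k).$$

#### Comparing trees

I use the standard tree comparison behind Ellison's modified coradius [1]. Suppose that distinct contracts $k^0,\dots,k^M$ satisfy
$$(14)\qquad\sum_{i=0}^{M-1}c(k^i,k^{i+1})<\sum_{i=1}^{M}r(k^i).$$
In a cheapest $k^0$-tree, delete the edges leaving $k^1,\dots,k^M$ and add the edges $k^i\to k^{i+1}$. Every other contract still leads to this chain, so the result is a $k^M$-tree. By (14) it is strictly cheaper. Thus $k^0$ is not stochastically stable.

Suppose the theorem fails. Then along a subsequence $j_n\to z_0\ne\sigma$. I construct a chain that starts at $j_n$ and satisfies (14) for large $n$. Note that $f_\mu\le2\min(\alpha,\beta)$, because $\alpha,\beta\le1\le\mu$.

*Case 1: $z_0$ is not positive.* Then $f_\mu(z_0,\sigma)=0<R_\mu(\sigma)$. Choose $\sigma_n\in K_n$ with $\sigma_n\to\sigma$. By (12) and (13), the chain $j_n,\sigma_n$ satisfies (14) for large $n$.

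*Case 2: $z_0$ is positive.* By Lemma 5,
$$\Delta=R_\mu(\sigma)-R_\mu(z_0)>0.$$
The rest of the proof treats this case.

#### Following cheapest escapes

Whenever $z_i$ is positive, choose $z_{i+1}\in F$ with $f_\mu(z_i,z_{i+1})=R_\mu(z_i)$. Let $\pi(z)$ be the product of the coordinates of $z$. I claim that
$$(15)\qquad\pi(z_{i+1})\le(2-\mu)^+\,\pi(z_i).$$

By symmetry, suppose the minimum is attained by $f^A_\mu$, and let $\alpha,\beta$ be the thresholds of $(z_i,z_{i+1})$. If $\alpha+\beta<\mu$, then $z_{i+1}=(1,0)$, since otherwise a small move to the right along $F$ would lower $f^A_\mu$. In that case $\pi(z_{i+1})=0$. If $\alpha+\beta\ge\mu$, then
$$\frac{\pi(z_{i+1})}{\pi(z_i)}=\frac{(1-\alpha)(1-\beta)}{\alpha\beta}=1-\frac{\alpha+\beta-1}{\alpha\beta}\le2-\mu.$$
This proves (15).

Since $\mu>1$, the points $z_i$ are distinct, and their smaller coordinate reaches or tends to zero. So there is a first $N\ge1$ such that $z_N=\sigma$ or $f_\mu(z_N,\sigma)<\Delta$. If $z_N=\sigma$, put $M=N$. Otherwise put $M=N+1$ and set $z_M=\sigma$.

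Let $k^0_n=j_n$, and choose $k^i_n\in K_n$ with $k^i_n\to z_i$ for $1\le i\le M$. These contracts are distinct for large $n$. By (12),
$$\limsup\frac1{s_n}\sum_{i=0}^{M-1}c_n(k^i_n,k^{i+1}_n)<\sum_{i=0}^{N-1}R_\mu(z_i)+\Delta=\sum_{i=1}^{N-1}R_\mu(z_i)+R_\mu(\sigma).$$
The points $z_1,\dots,z_{N-1}$ and $\sigma$ are positive points of $F$. So by (13) and $r_n\ge0$,
$$\liminf\frac1{s_n}\sum_{i=1}^{M}r_n(k^i_n)\ge\sum_{i=1}^{N-1}R_\mu(z_i)+R_\mu(\sigma).$$
Hence (14) holds for large $n$ in Case 2 as well. This contradicts the stochastic stability of $j_n$. ■

### Comparing the solution with those of Kalai–Smorodinsky and Nash

The Kalai–Smorodinsky solution of $S$ is the point $(\kappa,\kappa)\in F$, where $\frac12\le\kappa<1$. The Nash solution maximizes the product of the payoffs on $S$. Put
$$\theta^*=\frac{1+\kappa}{1+2\kappa}\in\Big(\frac23,\frac34\Big].$$

**Theorem 3.** Let $S$ be a bargaining set as defined above.

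(a) If $0<\theta\le\theta^*$, then $\sigma_\theta=(\kappa,\kappa)$.

(b) Suppose $\varphi(x)<\varphi^{-1}(x)$ for all $x\in(\kappa,1)$. Then for every $\theta\in(\theta^*,1)$, $\sigma_\theta$ gives B strictly more than $\kappa$.

(c) For $0<\theta<1$, $\sigma_\theta$ equals the Kalai–Smorodinsky solution for every such bargaining set if and only if $\theta\le\frac23$.

(d) Suppose a positive point $(p,q)\in F$ satisfies
$$\frac{2x}p+\frac yq\le3\quad\text{and}\quad\frac xp+\frac{2y}q\le3\qquad\text{for all }(x,y)\in S.$$
Then $(p,q)$ is the Nash solution, and $\sigma_\theta\to(p,q)$ as $\theta\to1$. Along every 1-sequence, including those with $s_n=m_n-1$, the stochastically stable conventions converge to $(p,q)$.

**Proof of Theorem 3.** Write $\mu=1/\theta$. In (a) and (b), let $z=(\kappa,\kappa)$.

(a) Every $k\in S$ has $\alpha(z,k)\ge\frac\kappa{1+\kappa}$. The hypothesis says that $\mu\ge1+\frac\kappa{1+\kappa}$, so $k=(1,0)$ gives $f^A_\mu=\frac\kappa{1+\kappa}$. The same argument applies to B with $(0,1)$. Hence $R^A_\mu(z)=R^B_\mu(z)$.

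(b) Now $1<\mu<1+\frac\kappa{1+\kappa}$. Let $(x,\varphi(x))$ minimize $f^A_\mu(z,\cdot)$. As in Lemma 5, $x>\kappa$.

To see that $x<1$, consider $k=(1-\tau)(1,0)+\tau z$ for small $\tau\ge0$. Here
$$f^A_\mu(z,k)=\frac{2\kappa}{1+\kappa-\tau(1-\kappa)}+\frac1{1+\tau}-\mu.$$
The derivative at $\tau=0$ is $\frac{2\kappa(1-\kappa)}{(1+\kappa)^2}-1<0$, so $(1,0)$ is not a minimizer.

The hypothesis now gives $\varphi(\varphi(x))>x$. Therefore
$$R^B_\mu(z)\le f^B_\mu\big(z,(\varphi(x),\varphi(\varphi(x)))\big)<f^B_\mu\big(z,(\varphi(x),x)\big)=R^A_\mu(z).$$
By Lemma 5, $\sigma_\theta$ lies to the left of $z$ on $F$.

(c) One direction follows from (a). For the other, take the quadrilateral with vertices $(0,0)$, $(1,0)$, $(p,q)$ and $(0,1)$, where $\frac23\le p<q<1$. It has
$$\kappa=\frac q{1-p+q}\in(p,q).$$
On $[\kappa,1]$, $\varphi$ is linear, while $\varphi^{-1}$ is concave with the same endpoint values and a kink at $q$. So (b) applies. As $p\to1$, $\theta^*\to\frac23$, which covers every $\theta>\frac23$.

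(d) Write $z^*=(p,q)$. Adding the two inequalities gives $x/p+y/q\le2$ on $S$. Hence $z^*$ is the unique maximizer of $xy$.

The inequality $\frac1{1+\xi}\ge\frac{3-\xi}4$ holds for all $\xi\ge0$. So for $k=(x,y)\in S$,
$$f^A_\mu(z^*,k)\ge2\alpha+\beta-\mu\ge\frac{9-2x/p-y/q}4-\mu\ge\tfrac32-\mu.$$
The same bound holds for B. Thus $R_\mu(z^*)\ge\frac32-\mu$ for every $\mu\ge1$.

Any $z\ne z^*$ in $S$ has a smaller product than $z^*$, which is equivalent to $\alpha(z,z^*)+\beta(z,z^*)<1$. Hence
$$(16)\qquad f_\mu(z,z^*)=\min\big(\alpha(z,z^*),\beta(z,z^*)\big)<\tfrac12.$$
By Lemma 5,
$$f_\mu(\sigma_\theta,z^*)\ge R_\mu(\sigma_\theta)\ge R_\mu(z^*)\ge\tfrac32-\mu.$$
So every limit point $z$ of $\sigma_\theta$ as $\theta\to1$ has $f_1(z,z^*)\ge\frac12$. By (16), $z=z^*$.

Finally, (12) and (13) also hold along a 1-sequence, with $\mu=1$. Suppose stochastically stable conventions $j_n$ had a limit point $z\ne z^*$. Then $f_1(z,z^*)<\frac12\le R_1(z^*)$. The one-step chains from $j_n$ to contracts converging to $z^*$ would satisfy (14) for infinitely many $n$, which is a contradiction. ■

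For example, the quadrilateral with corner $(p,q)=(\frac23,\frac9{10})$ satisfies both (b) and (d). B's long-run payoff is $\frac{27}{37}\approx0.73$ for all $\theta\le\frac{64}{91}$. It is strictly larger for every $\theta\in(\frac{64}{91},1)$, and it tends to $0.9$ as $\theta\to1$. By continuity, every frontier point between the Kalai–Smorodinsky and Nash solutions is selected at some sampling fraction.
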